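# Tight Lower Bounds for Separable Assignment with an Approximate Single-Bin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *separable assignment problem* (SAP), items are packed into bins for profit, and every bin has its own family of feasible sets. Fleischer, Goemans, Mirrokni and Sviridenko turned a $\beta$-approximation for one bin into a $(1-\frac1e)\beta$-approximation for SAP. The guarantee was later raised to $1-e^{-\beta}$, which was known to be optimal for $\beta=1$. We prove matching lower bounds for $\beta<1$.

1. The reduction has a converse. Take any class of packing constraints that has a polynomial-time feasibility test and is closed under making mutually exclusive copies of an element. Suppose distributed caching, with a constraint from this class at each cache, can be approximated within a constant better than $1-e^{-\beta}$. Then its single-bin problem has a $\beta$-approximation. No complexity assumption is needed.

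2. For every rational $\beta\in(0,1]$ there is a class of constraints with a single-bin $\beta$-approximation for which, for every fixed $n\ge2$, SAP with $n$ bins is NP-hard to approximate within $1-(1-\beta/n)^n+\epsilon$. An algorithm matches this ratio up to $\epsilon$.

3. For caches nested to a fixed depth $d$, the best polynomial-time ratio is exactly $\beta_d$ unless P = NP, where $\beta_0=1$ and $\beta_{d+1}=1-e^{-\beta_d}$.

## 1 Introduction

We study how much is lost in passing from one bin to many. An instance of SAP has $n$ bins, a set $H$ of $m$ items, and a profit $f_{ij}\ge0$ for placing item $j$ in bin $i$. Bin $i$ has a family $\mathcal I_i\subseteq2^H$ of feasible sets, closed under taking subsets. We seek disjoint feasible sets of maximum total profit. The *single-bin subproblem* asks for a heaviest member of $\mathcal I_i$ under given nonnegative weights.

Fleischer, Goemans, Mirrokni and Sviridenko [8] showed that a $\beta$-approximation for this subproblem gives a $(1-\frac1e)\beta$-approximation for SAP. They also proved a matching hardness result for $\beta=1$. We determine how far their theorem can be improved when $\beta<1$. Two special cases play a central role.

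*Distributed Caching over a Class* (DCP($\mathcal C$)): Every request has a type. Each cache stores a set of types, subject to its own constraint from a class $\mathcal C$, and may then serve any requests of those types. The problem CapDC of [8] has this form, with knapsack constraints.

*Hierarchical Caching* (HC$_d$): Each cache selects one option, and each option is itself a network of caches, down to depth $d$. The aim is to maximize the weight of the items served at the bottom.

**Our Results.** Let $\tau(\Pi)$ be the supremum of the ratios achievable for a problem $\Pi$ in deterministic polynomial time. Write Max($\mathcal C$) for the single-bin subproblem of DCP($\mathcal C$).

1. Suppose that $\mathcal C$ has a polynomial-time feasibility test and is closed under copying, as defined below. We convert any algorithm for DCP($\mathcal C$) with a constant ratio above $1-e^{-\beta}$ into a $\beta$-approximation for Max($\mathcal C$) (Theorem 3.1). Hence, if P $\neq$ NP and some nonempty set is feasible,
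$$\tau(\mathrm{DCP}(\mathcal C))=1-e^{-\tau(\mathrm{Max}(\mathcal C))}.$$
The identity holds even if the value of $\tau(\mathrm{Max}(\mathcal C))$ is unknown, and even if no NP-hardness result explains it.

2. For every rational $\beta$ and fixed $n\ge2$, the threshold for SAP with $n$ bins, over all constraints with a single-bin $\beta$-approximation, is $1-(1-\beta/n)^n$ unless P = NP (Theorems 2.1 and 4.1).

3. For fixed $d$, the threshold for HC$_d$ is $\beta_d$ unless P = NP (Theorem 5.1). The first three values are approximately $0.632$, $0.469$ and $0.374$, and $\beta_d\sim2/d$.

The main obstacle in the first result is that the reduction knows nothing about the optimal single-bin solution, which may use a tiny part of the ground set. Still, the caches that use it must serve all requests without overlap, while caches that use worse solutions must overlap as random sets do. We guess only the weights of the optimal solution and let cyclic shifts spread it over the request types. Avoiding overlap is then made as hard as satisfying a formula of our choice. A caching algorithm that does too well either exhibits a good single-bin solution or decides the formula. In the second case we use it as a SAT oracle and find the single-bin optimum directly.

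The converse needs both request types and some closure assumption. SAP with a matroid on the items of each bin is solvable exactly, and so is caching in which everything fits. In particular, we prove no new bound for the generalized assignment problem.

**Previous Work.** Besides the LP-based algorithm, [8] gives a local search algorithm with ratio $\frac{\beta}{\beta+1}-\epsilon$. Calinescu, Chekuri, Pál and Vondrák [2] improved both guarantees to $1-e^{-\beta}-\epsilon$; see [10] for a recent treatment. Hochbaum and Pathria [13] had obtained $1-e^{-\beta}$ for identical bins with the greedy algorithm.

For $\beta=1$, NP-hardness beyond $1-\frac1e$ follows from Feige's theorem on maximum coverage [6]. Dobzinski, Nisan and Schapira [5] give a corresponding communication bound. For $\beta<1$, we know of no earlier limit on general algorithms other than $\min\{\beta,1-\frac1e\}$. For generalized assignment, Feige and Vondrák [7] beat $1-\frac1e$, and Viswanathan [16] proves hardness beyond $129/145$ under the Unique Games Conjecture.

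Several of our ingredients come from earlier papers. The set system of Section 3.1 is Feige's. Using copies of a coverage instance as request types is an idea of [8]. The enumeration of weights in Lemma 3.2 is due to Chekuri and Khanna [3]. Covering instances were composed with one another by Halperin and Krauthgamer [12] for group Steiner trees, and by Krishnaswamy and Sviridenko [14] for multi-level facility location. Sections 4 and 5 use a composition in the same spirit. A loss of order $1/d$ at depth $d$ is familiar from the rounding of Garg, Konjevod and Ravi [11].

**Packing Classes.** A *packing class* $\mathcal C$ is a collection of finitely encoded pairs $(E,\mathcal I)$, where $\mathcal I\subseteq 2^E$ is nonempty and closed under subsets. The set $E$ is listed explicitly, and membership in $\mathcal I$ can be tested in polynomial time. In Max($\mathcal C$) we are given such a pair and rational weights $w\ge0$, and we maximize $w(I)$ over $I\in\mathcal I$.

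For a map $\pi:T\to E$, put
$$\mathcal I^\pi=\{J\subseteq T:\ \pi\text{ is injective on }J\text{ and }\pi(J)\in\mathcal I\}.$$
The class is *closed under copying* if $(T,\mathcal I^\pi)$ always belongs to it and can be encoded in polynomial time.

Examples include $k$-set packing, intersections of $k$ linear matroids, independent sets of rectangles or disks, and multiple-choice knapsack. Any packing class can be closed under copying without changing the approximability of Max($\mathcal C$), because only the heaviest copy of an element matters.

An instance of DCP($\mathcal C$) has a set $T$ of types, a type $t_j\in T$ for each request $j$, a pair $(T,\mathcal I_i)\in\mathcal C$ for each cache $i$, and profits $f_{ij}\geq 0$. Cache $i$ may serve a set $S$ of requests if $\{t_j:j\in S\}\in\mathcal I_i$. Each request is served at most once.

## 2 The Approximation Algorithm

In this section, we prove the guarantee that our lower bounds match. It is a variant of the result of [2] that keeps track of $n$. Let $g(s)=1-(1-s/n)^n$. On $[0,n]$ this function is increasing and concave, and $|g''|\le1$.

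**THEOREM 2.1.** *Given a polynomial-time $\beta$-approximation for the single-bin subproblem, SAP has a deterministic $(g(\beta)-\epsilon)$-approximation running in time polynomial in the input size and $1/\epsilon$. In particular, it has a polynomial-time $(1-e^{-\beta})$-approximation.*

**Formulation.** Set $f_{ij}=0$ whenever $\{j\}\notin\mathcal I_i$; the single-bin algorithm detects this. Let $X_{ij}$ indicate that bin $i$ selects item $j$. We allow the selections to overlap, and give each item to the most profitable bin that selects it.

For item $j$, sort the bins by decreasing profit. Let $U_{jk}$ be the first $k$ bins. Let $\lambda_{jk}$ be the $k$th profit minus the next one, where the last profit is followed by $0$. The value of $X$ is $\sum_{j,k}\lambda_{jk}\min\{1,\sum_{i\in U_{jk}}X_{ij}\}$, and $\sum_{j,k}\lambda_{jk}\le m\,\mathrm{OPT}$. We use the concave function
$$\Phi(y)=\sum_{j,k}\lambda_{jk}\,g\Big(\sum_{i\in U_{jk}}y_{ij}\Big),\qquad y\in[0,1]^{n\times m}.$$
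If $X^*$ is an optimal assignment, then $\Phi(\beta X^*)=g(\beta)\mathrm{OPT}$.

**Rounding the Fractional Solution.** Suppose each bin draws a feasible set independently, with marginals $y$. By the arithmetic-geometric mean inequality,
$$1-\prod_{i\in U_{jk}}(1-y_{ij})\ge g\Big(\sum_{i\in U_{jk}}y_{ij}\Big).$$
So the expected value is at least $\Phi(y)$. If the distributions have polynomial support, conditional expectations make this step deterministic.

**Finding the Fractional Solution.** We use the Frank–Wolfe iteration [9], starting at $y=0$. Run the single-bin algorithm for every bin with the nonnegative weights $\nabla\Phi(y)$, and call the result $X$. Replace $y$ by $(1-\theta)y+\theta X$.

Put $\Delta=g(\beta)\mathrm{OPT}-\Phi(y)$. By the single-bin guarantee and concavity,
$$\nabla\Phi(y)\cdot(X-y)\ge\nabla\Phi(y)\cdot(\beta X^*-y)\ge\Delta .$$
The second derivative of $\Phi$ in the direction $X-y$ is at least $-mn^2\,\mathrm{OPT}$. Thus one step replaces $\Delta$ by at most $(1-\theta)\Delta+\theta^2mn^2\,\mathrm{OPT}/2$. Take $\theta=\epsilon/(mn^2)$. After $\lceil\theta^{-1}\ln(2/\epsilon)\rceil$ steps we have $\Delta\le\epsilon\,\mathrm{OPT}$, and $y$ is an explicit convex combination of feasible selections.

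Finally, $(1-\beta/n)^n\le e^{-\beta-\beta^2/2n}\le e^{-\beta}-\beta^2/(11n)$. Any $\epsilon\le\beta^2/(11n)$ therefore gives the ratio $1-e^{-\beta}$. This proves Theorem 2.1. ∎

## 3 A Converse for Distributed Caching

In this section, we reduce Max($\mathcal C$) to DCP($\mathcal C$) with a loss that inverts Theorem 2.1.

### 3.1 The Coverage Instance

The only external result that our reductions need is the hardness of label cover. An instance is a bipartite graph, regular on each side, with label sets $\Sigma_A$ and $\Sigma_B$ for the left and right vertices. Every edge carries a map $\Sigma_A\to\Sigma_B$. A labeling satisfies the edge if this map sends the left label to the right label.

**FACT 3.1** ([1, 15]; see [6] for regularity). *For every $\sigma>0$, a polynomial-time algorithm maps Boolean formulas to label cover instances whose label sets depend only on $\sigma$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\sigma$ fraction of them.*

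The next lemma is Feige's construction [6]. We include a proof because we need soundness in two specific forms. Put $\psi_p(x)=1-(1-1/p)^{px}$. This function is increasing and concave in $x$, and tends to $1-e^{-x}$ as $p\to\infty$.

**LEMMA 3.1.** *Fix an integer $p\ge2$ and $\delta>0$. There is a constant $R\ge1/\delta$ such that the following can be built from a formula $\varphi$ in polynomial time. There is a set $V$, and there are $k$ questions. Each question $q$ has a rank in $[p]$ and a region $V_q\subseteq V$, and the regions of each rank partition $V$. Each question has $R$ answers $a$, each with a set $S_{q,a}\subseteq V_q$. Moreover:*

*(a) If $\varphi$ is satisfiable, one can choose one answer per question so that the $k$ chosen sets cover $V$.*

*(b) If $\varphi$ is unsatisfiable, then for every $x\geq 0$, any $xk$ of the sets cover at most a $\psi_p(x)+\delta$ fraction of $V$.*

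*(c) If $\varphi$ is unsatisfiable, then for every choice of answers $a_q$ and all numbers $0\le b_q\le b\le1$,*
$$\frac1{|V|}\sum_{v\in V}\Big(1-\prod_{q:\,v\in S_{q,a_q}}(1-b_q)\Big)\le1-(1-b/p)^p+\delta .$$

*Proof.* Choose $L\ge p$ with $(1-1/p)^L\le\delta/2$, and apply Fact 3.1 with $\sigma=\delta/(2p^2L^2)$.

Let $r=(e_1,\dots,e_p)$ range over all $p$-tuples of edges. The question $q_i(r)$ has rank $i$. It lists the left end of $e_i$ and the right ends of the other edges, in order. By regularity, $q_i(r)$ is uniform among the $k/p$ questions of rank $i$ when $r$ is uniform.

An answer assigns labels to the $p$ listed vertices. Repeat answers if necessary so that $R\ge1/\delta$. The *key* at $r$ of an answer to $q_i(r)$ is the vector in $\Sigma_B^p$ obtained by applying the map of $e_i$ to the $i$th label.

Let $V$ consist of all pairs $(r,c)$, where $c$ is a function $\Sigma_B^p\to[p]$. The pairs with a given $r$ form *block* $r$. The region of a question $q$ of rank $i$ is the union of the blocks with $q_i(r)=q$. A point $(r,c)$ of this region lies in $S_{q,a}$ if $c$ takes the value $i$ on the key of $a$ at $r$.

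If all answers follow a satisfying labeling, the $p$ keys at each $r$ coincide. This proves (a).

Now let $\varphi$ be unsatisfiable. View a collection of sets as a list of answers for each question. Let $\ell(r)$ be the total length of the lists of $q_1(r),\dots,q_p(r)$. Say that $r$ *clashes* if two answers from different ones of these lists have the same key. We claim that
$$\Pr_r[\,\ell(r)\le L\text{ and }r\text{ clashes}\,]\le\delta/2.\tag{3.1}$$

To see this, pick a uniformly random answer from each list, and an arbitrary answer if the list is empty. For each $r$ counted in (3.1), two of the picked answers have equal keys with probability at least $1/L^2$. On the other hand, fix the picks, two ranks $i\ne i'$, and all edges except $e_i$. The answer of rank $i$ labels the left end of $e_i$ as a function of that vertex alone. The answer of rank $i'$ does the same for the right end. Their keys therefore agree with probability at most $\sigma$. Summing over pairs of ranks bounds the probability in (3.1) by $L^2p^2\sigma=\delta/2$.

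If $r$ does not clash, the covered fraction of its block is at most $1-(1-1/p)^{\ell(r)}$, since a random $c$ has independent values on distinct keys. If $\ell(r)>L$, the same bound holds trivially after adding $\delta/2$. A collection of $xk$ sets has $\mathbf E[\ell(r)]=px$. So (b) follows from (3.1) and Jensen's inequality.

In (c), we have $\ell(r)=p\le L$ for all $r$. On a block without a clash the $p$ keys are distinct, so the product has average $\prod_i(1-b_{q_i(r)}/p)\ge(1-b/p)^p$. Now apply (3.1). ∎

### 3.2 The Reduction

Fix an instance $(E,\mathcal I,w)$ of Max($\mathcal C$), with $N=|E|$ and optimum $\mathrm{OPT}>0$.

**Guessing the Weights.** A *profile* is a list $\omega=(\omega_1,\dots,\omega_D)$ of positive numbers with $1\le D\le N$. Its *value* is $W=\sum_\nu\omega_\nu$. It is *realizable* if there are distinct elements $e_1,\dots,e_D$ that form a member of $\mathcal I$ and satisfy $w(e_\nu)\ge\omega_\nu$ for all $\nu$.

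**LEMMA 3.2.** *For fixed rational $\eta\in(0,1/3)$, one can compute in polynomial time a list of profiles, one of which is realizable and has value at least $(1-3\eta)\mathrm{OPT}$.*

*Proof.* Let $w_0$ be the largest weight of a feasible singleton, so that $w_0\le\mathrm{OPT}\le Nw_0$. Consider the levels $\mu_l=w_0(1+\eta)^{-l}$ for $0\le l<h$. Here $h=O(\log (2N))$ is chosen so that the last level is at most $\eta w_0/N$.

Round the weights of an optimal set down to levels, dropping those below the last level. If $n_l$ elements land on level $l$, then $\sum_l n_l\mu_l\ge(1-2\eta)\mathrm{OPT}$.

Among the numbers $2^sw_0\le Nw_0$, guess one, $Z$, with $\mathrm{OPT}/2<Z\le\mathrm{OPT}$. Put $u=\eta Z/h$, and guess the integers $m_l=\lfloor n_l\mu_l/u\rfloor$. Their sum is at most $2h/\eta$, so there are at most $2^{h+2h/\eta}$ possibilities, which is polynomial in $N$.

Form the profile with $\lceil m_lu/\mu_l\rceil$ entries equal to $\mu_l$. For the correct guess this count is at most $n_l$, so the profile is realizable. Its value is at least $\sum_ln_l\mu_l-hu\ge(1-3\eta)\mathrm{OPT}$. ∎

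**The Caching Instance.** Take a profile $\omega$ and an arbitrary formula $\varphi$. Apply Lemma 3.1, and index its $M=kR$ sets as $S_y$ for $y\in\mathbb Z_M$. Identify $E$ with $\mathbb Z_N$. The instance $\mathcal D(\omega,\varphi)$ is as follows.

- The types are the triples $t=(\nu,u,y)\in[D]\times\mathbb Z_N\times\mathbb Z_M$. We write $\omega_t=\omega_\nu$.
- There is one request $(t,v)$ of type $t$ for each $v\in V$.
- The caches are the triples $i=(l,u',y')\in[k]\times\mathbb Z_N\times\mathbb Z_M$.
- Cache $i$ has the constraint $\mathcal I^{\pi_i}$, where $\pi_i(\nu,u,y)=u+u'$.
- Cache $i$ earns $\omega_t$ for request $(t,v)$ if $w(u+u')\ge\omega_t$ and $v\in S_{y+y'}$. Otherwise it earns $0$.

If $\mathcal C$ is closed under copying, this is an instance of DCP($\mathcal C$) of polynomial size. Since $\sum_t\omega_t=NMW$, no solution earns more than $Y=NMW|V|$.

Given a solution, let $J_i$ be the set of types on which cache $i$ earns a positive amount. We call $I_i=\pi_i(J_i)$ the set *revealed* by cache $i$. By construction,
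$$I_i\in\mathcal I\qquad\text{and}\qquad w(I_i)\ge\sum_{t\in J_i}\omega_t.\tag{3.2}$$

**LEMMA 3.3.** *(a) If $\omega$ is realizable and $\varphi$ is satisfiable, then $\mathcal D(\omega,\varphi)$ has optimum $Y$.*

*(b) If $\varphi$ is unsatisfiable, then any solution whose revealed sets all have weight at most $bW$ earns at most $(\psi_p(b)+\delta)Y$.*

*Proof.* (a) Let $e_1,\dots,e_D$ realize $\omega$, and let $S_{s_1},\dots,S_{s_k}$ cover $V$. Let cache $i=(l,u',y')$ store the types
$$(\nu,\ e_\nu-u',\ s_l-y'),\qquad \nu=1,\dots,D.$$
The map $\pi_i$ sends them to $e_1,\dots,e_D$, so this is feasible.

Consider a request $(t,v)$ with $t=(\nu,u,y)$, and choose $l$ with $v\in S_{s_l}$. The cache $(l,\,e_\nu-u,\,s_l-y)$ stores $t$, and it earns $\omega_t$ for this request. Thus every request is served at full profit.

(b) Let $x_tk$ be the number of caches $i$ with $t\in J_i$. There are $kNM$ caches, so (3.2) gives
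$$k\sum_t\omega_tx_t=\sum_i\sum_{t\in J_i}\omega_t\le kNM\cdot bW=kb\sum_t\omega_t .$$
Hence the $\omega$-weighted average of the $x_t$ is at most $b$.

The profitably served requests of type $t$ lie in a union of at most $x_tk$ sets $S_y$. By Lemma 3.1(b) and Jensen's inequality, the profit is at most
$$|V|\sum_t\omega_t\big(\psi_p(x_t)+\delta\big)\le(\psi_p(b)+\delta)Y.\qquad∎$$

**THEOREM 3.1.** *Let $\mathcal C$ be a packing class closed under copying, and let $0<\beta\le1$. If DCP($\mathcal C$) has a polynomial-time $\alpha$-approximation for a constant $\alpha>1-e^{-\beta}$, then Max($\mathcal C$) has a polynomial-time $\beta$-approximation.*

*Proof.* We may take $\alpha$ rational. Choose constants $b>\beta$, $p$, $\delta$ and $\eta$ such that
$$\psi_p(b)+\delta<\alpha\qquad\text{and}\qquad b(1-3\eta)\ge\beta .$$
The procedure $\mathsf{Test}(\omega,\varphi)$ has three steps.

1. Run the $\alpha$-approximation on $\mathcal D(\omega,\varphi)$.
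2. Record all sets revealed by its solution.
3. Answer "satisfiable" if the profit is at least $\alpha Y$, and "unsatisfiable" otherwise.

Membership in $\mathcal I$ is testable in polynomial time. So binary search and self-reduction give a polynomial-time algorithm $\mathcal B$ that finds an optimal member of $\mathcal I$ when supplied with a SAT oracle. We stop $\mathcal B$ at its time bound, whatever answers it receives.

For each profile $\omega$ from Lemma 3.2, run $\mathcal B$ with $\mathsf{Test}(\omega,\cdot)$ in place of the oracle, and record its output if it belongs to $\mathcal I$. At the end, return the heaviest recorded set. This takes polynomial time, and every recorded set is feasible.

Consider the run for a realizable profile with $W\ge(1-3\eta)\mathrm{OPT}$. If $\mathsf{Test}$ answers all queries correctly, then $\mathcal B$ outputs an optimal set.

Otherwise $\mathsf{Test}$ errs on some formula $\varphi$. By Lemma 3.3(a), it never errs on a satisfiable formula. So $\varphi$ is unsatisfiable, and the profit found is at least $\alpha Y>(\psi_p(b)+\delta)Y$. By Lemma 3.3(b), some revealed set has weight greater than $bW\ge\beta\,\mathrm{OPT}$. That set was recorded. ∎

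**COROLLARY 3.1.** *Let $\mathcal C$ be a packing class closed under copying in which some nonempty set is feasible. If P $\ne$ NP, then $\tau(\mathrm{DCP}(\mathcal C))=1-e^{-\tau}$, where $\tau=\tau(\mathrm{Max}(\mathcal C))$.*

*Proof.* Theorem 2.1 gives "$\ge$". Suppose that a ratio $\alpha>1-e^{-\tau}$ is achievable.

If $\tau<1$, choose $\beta\in(\tau,1]$ with $\alpha>1-e^{-\beta}$. Theorem 3.1 then contradicts the definition of $\tau$.

If $\tau=1$, use the system consisting of one feasible element of weight $1$, which belongs to $\mathcal C$ by closure. Take $\omega=(1)$, and choose $p$ and $\delta$ with $\psi_p(1)+\delta<\alpha$. No revealed set has weight above $W=1$. By Lemma 3.3, $\mathsf{Test}(\omega,\cdot)$ decides SAT. ∎

For a concrete case, suppose each cache assigns a slot and a provider to every type. It may store one type per slot, drawn from at most $K$ providers, where $K$ is part of the input. This class is closed under copying. Its single-bin problem is maximum facility location with $K$ facilities, whose threshold is $1-\frac1e$ [4, 6]. Unless P = NP, the caching threshold is therefore exactly $1-e^{-(1-1/e)}\approx0.4685$.

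### 3.3 An Extension to Identical Bins

Suppose that all positive profits of a request are equal. Call a set of requests a *service set* if some cache can serve all of them together, each at positive profit. Consider the problem of choosing a given number of service sets to maximize the profit of their union. Several of them may come from the same cache. This is maximum coverage with implicitly given sets, and the greedy algorithm achieves $1-e^{-\beta}$ [13].

Theorem 3.1 and Corollary 3.1 hold for this problem too. Allow $kNM$ service sets in $\mathcal D(\omega,\varphi)$, and let each of them reveal a set as before. Lemma 3.3(a) is unchanged. The proof of Lemma 3.3(b) uses only (3.2) and the total number of sets, so it also applies.

## 4 A Hardness Result for a Fixed Number of Bins

The reduction above uses many bins. In this section, we show that the dependence on $n$ in Theorem 2.1 is also optimal in the worst case. We first describe a product that is used again in Section 5.

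**The Product.** Take the system of Lemma 3.1 and a finite set $E$. The items are the pairs $(v,z)\in V\times E^p$. For a question $q$ of rank $i$, an answer $a$, and a set $I\subseteq E$, let
$$T(q,a,I)=\{(v,z):\ v\in S_{q,a},\ z_i\in I\}.$$
A *selection* chooses one set $T(q,a_q,I_q)$ for each question $q$.

**LEMMA 4.1.** *(a) If $\varphi$ is satisfiable and $I\subseteq E$, then some selection with all $I_q=I$ covers at least an $|I|/|E|$ fraction of the items.*

*(b) If $\varphi$ is unsatisfiable and $b\le 1$, then any selection with all $|I_q|\le b|E|$ covers at most a $1-(1-b/p)^p+\delta$ fraction of the items.*

*Proof.* Part (a) follows from Lemma 3.1(a). For (b), fix $v$. The questions with $v\in S_{q,a_q}$ have distinct ranks, so they test distinct coordinates of $z$. The fraction of $z$ for which $(v,z)$ is covered is thus
$$1-\prod_{q:\,v\in S_{q,a_q}}\big(1-|I_q|/|E|\big).$$
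Apply Lemma 3.1(c). ∎

**THEOREM 4.1.** *For every rational $\beta\in(0,1]$ there is a packing class with a polynomial-time single-bin $\beta$-approximation that has the following property. For all fixed $n\ge2$ and $\epsilon>0$, SAP with $n$ bins from this class and unit profits is NP-hard to approximate within $1-(1-\beta/n)^n+\epsilon$.*

*Proof.* We first define the class. An *inner system* is given by sets $S_1,\dots,S_M\subseteq V$ and an integer $t$. Its ground set $E=[M]^t$ is listed explicitly. A set $I\subseteq E$ is *admissible* if at least one of the following holds:

(i) $|I|\le\lceil\beta|E|\rceil$;

(ii) the sets $S_y$ whose index occurs in no tuple of $I$ cover $V$.

A member of our class consists of an inner system, a map $\zeta$ from the items to $E$, a partition of the items into zones, and a nonempty list of subsets of each zone, called options. A set of items is feasible if its intersection with every zone lies in one option and has an admissible image under $\zeta$. This condition is closed under subsets and can be tested in polynomial time.

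The single-bin subproblem splits over the zones. For an option, group its items by their image under $\zeta$, and keep the $\lceil\beta|E|\rceil$ heaviest groups. By (i) the result is feasible, and it retains a $\beta$ fraction of the option's weight. Doing this for the heaviest option of each zone is a $\beta$-approximation.

We now give the reduction. Let $\gamma>0$ be a small constant. Choose $\delta\le\gamma$ so small that $x_0=\log_4(1/\delta)$ satisfies $e^{-\gamma x_0}\le\beta$. Apply Lemma 3.1 to $\varphi$ with $p=n$. Use its $M=kR$ sets as the inner system, with the constant $t=\lceil\gamma R\rceil$. Since $R\ge1/\gamma$, we have $t\le2\gamma R$ and $|E|\ge1/\gamma$.

The items are $V\times E^n$. Bin $i$ uses the map $\zeta(v,z)=z_i$. It has a zone $V_q\times E^n$ for each question $q$ of rank $i$, with the options $S_{q,a}\times E^n$. The SAP optimum is then the largest number of items covered by a selection in which every $I_q$ is admissible.

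If $\varphi$ is satisfiable, the tuples that avoid the $k$ indices of a cover form an admissible set. Its density is $(1-1/R)^t\ge1-2\gamma$. By Lemma 4.1(a), a $1-2\gamma$ fraction of the items can be packed.

If $\varphi$ is unsatisfiable, Lemma 3.1(b) shows that a cover of $V$ by $xk$ sets must have $\delta\ge(1-1/n)^{nx}\ge4^{-x}$. Hence $x\ge x_0$. A set satisfying (ii) avoids the indices of such a cover, so its density is at most
$$(1-x/R)^t\le e^{-\gamma x_0}\le\beta .$$
Every admissible set therefore has density at most $b=\min\{1,\beta+\gamma\}$. By Lemma 4.1(b), at most a $g(b)+\delta\le g(\beta)+2\gamma$ fraction of the items can be packed.

For small $\gamma$ we have $(g(\beta)+2\gamma)/(1-2\gamma)<g(\beta)+\epsilon$, which proves the theorem. ∎

## 5 Hierarchical Caching

In this section, we show that the loss in Theorem 2.1 is incurred at every level when caches are nested.

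A *network of depth $0$* is a set of items, and this set is its only *outcome*. A *network of depth $d$* is a list of caches. Each cache has a nonempty list of options, and each option is a network of depth $d-1$. An outcome is obtained by choosing one option for each cache, choosing an outcome of each chosen option, and taking the union.

In HC$_d$ we are given a network of depth $d$ and nonnegative item weights, and we seek a heaviest outcome. For example, HC$_1$ contains CapDC with unit sizes, unit capacities and profits in $\{0,1\}$.

**THEOREM 5.1.** *Let $\beta_0=1$ and $\beta_{d+1}=1-e^{-\beta_d}$. For every fixed $d\ge1$, HC$_d$ has a polynomial-time $\beta_d$-approximation, and is NP-hard to approximate within $\beta_d+\epsilon$ for every $\epsilon>0$.*

*Proof.* HC$_0$ is trivial. For $d\geq1$, treat each top-level cache as a bin whose feasible sets are the subsets of outcomes of its options. Running the algorithm for depth $d-1$ on each option is a single-bin $\beta_{d-1}$-approximation. Theorem 2.1 uses nothing else about the bins, so it gives the ratio $\beta_d$.

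For hardness, we prove the following by induction on $d$. For every $\epsilon>0$, one can map $\varphi$ in polynomial time to a network of depth $d$ on an item set $E$ such that:

- if $\varphi$ is satisfiable, then $E$ is an outcome;
- otherwise, every outcome has at most $(\beta_d+\epsilon)|E|$ items.

For $d=0$, take a single item. For the step from $d$ to $d+1$, let $\mathcal N$ be the network of depth $d$ for $\varphi$ and $\epsilon/3$, and let $E$ be its item set. Put $b=\min\{1,\beta_d+\epsilon/3\}$. Choose $p\geq 2$ with $(1-b/p)^p\ge e^{-b}-\epsilon/3$, and apply Lemma 3.1 to $\varphi$ with $\delta=\epsilon/3$.

The new network has item set $V\times E^p$. It has one cache for each question $q$, with one option for each answer $a$. This option is a copy of $\mathcal N$ in which every depth-$0$ set $I$ is replaced by $T(q,a,I)$. The map $I\mapsto T(q,a,I)$ preserves unions. So the outcomes of the new network are exactly the unions of selections in which each $I_q$ is an outcome of $\mathcal N$.

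If $\varphi$ is satisfiable, Lemma 4.1(a) with $I=E$ covers every item. Otherwise, Lemma 4.1(b) bounds the covered fraction by
$$1-e^{-b}+2\epsilon/3\le\beta_{d+1}+\epsilon .$$
For fixed $d$ and $\epsilon$ the construction has polynomial size. ∎

Since $\beta_d\to0$ and $1/\beta_{d+1}-1/\beta_d\to1/2$, we have $\beta_d\sim2/d$. The number $\beta_d$ is the probability that a branching process with Poisson(1) offspring survives for $d$ generations.
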